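# Leave-One-Out Cross-Validation in Pairwise Learning with Label-Derived Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the objects in a pairwise learning problem have no features, their kernels can be computed from the label matrix. Gaussian interaction profile kernels are the standard example. Pairwise kernel ridge regression also has an algebraic shortcut for leave-one-out cross-validation, which keeps the kernels fixed. We ask whether the two can be used together.

We first determine what the shortcut reports on a large matrix of pure noise. For sparse labels, the area under the ROC curve (AUC) tends to one. For two-step kernel ridge regression on square matrices, its limit exceeds 0.91 at every density and for all hyperparameters. We then determine the cost of removing each held-out label from the kernels. For independent-task ridge regression this is as cheap as training. For two-step ridge regression it is as hard as detecting a 4-clique, and we give an algorithm that matches the conjectured complexity of that problem. Finally, a randomized shortcut attains any fixed accuracy at essentially the cost of training.

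## 1 Introduction to label-derived kernels

### 1.1 Interaction profiles in pairwise learning

In pairwise learning, labels belong to dyads formed by an instance and a task, such as a drug and a protein. A complete binary dataset is a matrix $Y\in\{0,1\}^{m\times q}$. We work in Setting A of Stock et al. (2018), where both objects of a dyad are known and its label must be predicted from the other labels.

Kernel ridge regression (KRR) needs a similarity between objects. Without features, one can compare rows of $Y$ with rows, and columns with columns. This is the idea behind the Gaussian interaction profile (GIP) kernels of van Laarhoven et al. (2011).

### 1.2 Two ways of leaving a pair out

Stock et al. (2018) name fast cross-validation as a main advantage of pairwise KRR. Separately, they discuss GIP kernels and caution that held-out labels must be removed from the profiles too. These points are in tension. The shortcut is fast because all folds share their kernels, whereas the caution requires new kernels for every positive dyad.

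One might expect the difference to vanish on large datasets. At the usual bandwidth, a label affects one row and column of each Gram matrix, and only by factors that tend to one as the degrees grow. We show that this expectation is wrong.

### 1.3 Scope and objectives

We answer three questions.

- **How wrong is the shortcut?** Theorem 1 gives the limiting distribution of its scores on pure noise, for independent-task, Kronecker and two-step KRR. Corollary 1 bounds the resulting AUC over all hyperparameters.
- **Is there a correct shortcut?** There is one for independent-task KRR (Theorem 2). When both kernels depend on the labels, the problem is as hard as 4-clique detection (Theorem 3).
- **Is there an approximate one?** Theorem 4 gives one for two-step KRR, with a guarantee for every label matrix.

Section 2 defines the methods, Section 3 contains the results, and Section 4 discusses related work. Three auxiliary properties are proved in the appendix.

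## 2 Kernel ridge regression with interaction profile kernels

### 2.1 Kernels and learners

We write $\mathbb J$ for an all-ones matrix, $\odot$ for the entrywise product, and $n=m+q$. The GIP Gram matrices with bandwidths $\gamma_u,\gamma_v>0$ are
$$K_{ik}=\exp(-\gamma_u\|Y_{i.}-Y_{k.}\|^2),\qquad G_{jl}=\exp(-\gamma_v\|Y_{.j}-Y_{.l}\|^2).$$
The usual bandwidths are a constant $\gamma$ divided by the mean row sum and the mean column sum, respectively.

Let $(\sigma_k,u_k)$ and $(s_l,v_l)$ be the eigenpairs of $K$ and $G$. For a filter $h$, let $h(K,G)$ be the linear map on $m\times q$ matrices that multiplies $u_kv_l^\top$ by $h(\sigma_k,s_l)$. The predictions are $F=h(K,G)Y$. Independent-task, Kronecker and two-step KRR correspond to
$$h^{\rm IT}=\frac{\sigma}{\sigma+\lambda_u},\qquad h^{\rm KK}=\frac{\sigma s}{\sigma s+\lambda},\qquad h^{\rm TS}=\frac{\sigma}{\sigma+\lambda_u}\cdot\frac{s}{s+\lambda_v}.$$
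The regularization parameters are fixed and positive, and constants may depend on them.

### 2.2 Shortcut scores and honest scores

Let $H_{ij}$ be the diagonal entry of the map $h(K,G)$ at the dyad $(i,j)$. Since $K_{ii}=G_{jj}=1$, Jensen's inequality bounds $H_{ij}$ by $1/(1+\lambda)$ or $1/(1+\lambda_u)$. Thus $1-H_{ij}$ is bounded away from zero.

**Definition 1 (Leave-one-pair-out scores).** The *shortcut score* is
$$S_{ij}=\frac{F_{ij}-H_{ij}Y_{ij}}{1-H_{ij}}.\tag{1}$$
Let $Y'$ be $Y$ with entry $(i,j)$ set to zero, and let $K',G'$ be its Gram matrices at the same bandwidths. The *honest score* $S^\circ_{ij}=F'_{ij}/(1-H'_{ij})$ is Eq. (1) evaluated for $Y',K',G'$.

For fixed kernels, Eq. (1) is the usual leave-one-out formula. The two scores agree when $Y_{ij}=0$. The honest score never depends on $Y_{ij}$, so for i.i.d. labels it has the same distribution on positive and negative dyads.

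### 2.3 Computational cost

We count arithmetic operations and suppress factors $n^{o(1)}$. Let $\omega<2.38$ be the exponent of square matrix multiplication. Let $\omega_4$ be the exponent of multiplying an $n\times n^2$ matrix by an $n^2\times n$ matrix. It satisfies $3\le\omega_4<3.251$ (Vassilevska Williams et al., 2024).

A table indexed by the dyads is called *cheap* if it takes a bounded number of entrywise operations, products and inversions of matrices of order at most $n$. Cheap tables cost $n^\omega$, as does training two-step KRR.

## 3 Theoretical considerations

Subsections 3.1 and 3.2 concern the shortcut scores. The remaining subsections concern the computation of the honest scores.

### 3.1 The shortcut on pure noise

Let the labels be independent Bernoulli($p$) variables, and let $m,q\to\infty$ with $m/q\to c\in(0,\infty)$. We use the expected degrees in the bandwidths: $\gamma_u=\gamma/(qp)$ and $\gamma_v=\gamma/(mp)$, with $\gamma>0$ fixed. In the *dense* case, $p\in(0,1)$ is fixed. In the *sparse* case, $p\to0$ and $qp\to\infty$. Put
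$$\nu=\lim 2\gamma(1-p),\qquad \beta=\nu e^{-\nu},\qquad \alpha=1-e^{-\nu}-\beta>0,$$
and let $\tilde h(x,x')=h(\alpha+\beta x,\alpha+\beta x')$.

Let $\mu_c$ be the Marchenko–Pastur law with mean one and variance $c$. Let $x\sim\mu_c$ and $x'\sim\mu_{1/c}$ be independent, and let $\xi$ have law $x\,d\mu_c(x)$. Define
$$\bar h=\mathbb E\,\tilde h(x,x'),\qquad \psi(t)=\frac{\tilde h(t,t/c)-\bar h}{1-\bar h},\qquad \kappa=\mathbb E\,\psi(\xi),\qquad \tau^2=\operatorname{Var}\psi(\xi).$$

**Theorem 1 (Pure noise).** *For each of the three methods, $\kappa>0$ and $\tau>0$, and the following limits hold in probability.*

*(a) In the dense case, the empirical distribution of the pairs $(Y_{ij},S_{ij})$ converges weakly to the law of*
$$\Big(y,\;p+\kappa(y-p)+\tau\sqrt{p(1-p)}\,z\Big),$$
*where $y\sim\mathrm{Bernoulli}(p)$ and $z\sim N(0,1)$ are independent. With $\Phi$ the standard normal distribution function,*
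$$\mathrm{AUC}\to\Phi\left(\frac{\kappa}{\tau\sqrt{2p(1-p)}}\right).$$

*(b) In the sparse case, for every $\epsilon>0$, only $o(mqp)$ dyads satisfy $|S_{ij}-\kappa Y_{ij}|>\epsilon$. Hence the AUC tends to one, as do precision and recall at the threshold $\kappa/2$.*

*Proof.* The function $\tilde h$ is nondecreasing in both arguments, and $t\mapsto\tilde h(t,t/c)$ is strictly increasing. Thus $\tau>0$. With $M=\max(x,cx')$, Property 3 gives
$$\mathbb E\,\tilde h(\xi,\xi/c)>\mathbb E\,\tilde h(M,M/c)\ge\bar h,$$
so $\kappa>0$.

Put $\varsigma=\sqrt{qp(1-p)}$, $X=(Y-p\mathbb J)/\varsigma$ and $W=XX^\top$. The entries of $X$ are independent and centered, with variance $1/q$ and $q\,\mathbb EX_{11}^4=O(1/(qp))\to0$. Therefore, for $i\ne k$,
$$\mathbb E(W_{ii}-1)^2\to0,\qquad \mathbb EW_{ik}^2=\frac1q,\qquad \mathbb EW_{ik}^4\le\frac3{q^2}+q(\mathbb EX_{11}^4)^2=o(1/q).\tag{2}$$

Write $A\approx B$ if $\mathbb E\|A-B\|_F^2=o(m)$. We have $\mathbb E\|W\|_F^2=O(m)$ and $\|\Delta X\|_F^2\le\|\Delta\|_{\rm op}\|\Delta\|_F\|W\|_F$. Consequently,
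$$\Delta\approx0\ \text{ and }\ \|\Delta\|_{\rm op}\le C\quad\Longrightarrow\quad\Delta X\approx0,\tag{3}$$
and likewise for multiplication on the right.

*Step 1: the kernels.* Let $\nu_p=2\gamma(1-p)$ and $d_i=\exp(-\nu_pW_{ii}/2)$. Then $K_{ik}=d_id_k\exp(\nu_pW_{ik})$. Both $K_{ik}$ and $d_id_k$ are at most one, so Taylor's formula gives
$$|K_{ik}-d_id_k-\beta W_{ik}|\le\tfrac12\nu_p^2W_{ik}^2+|\nu_pd_id_k-\beta|\,|W_{ik}|.$$
For $i\ne k$, the first term has mean square $o(1/q)$ by Eq. (2). So does the second, since conditioning on row $i$ gives
$$\mathbb E\big[(d_i-e^{-\nu/2})^2W_{ik}^2\big]=q^{-1}\mathbb E\big[(d_i-e^{-\nu/2})^2W_{ii}\big]=o(1/q).$$
On the diagonal, $1-d_i^2-\alpha-\beta W_{ii}\to0$ in mean square. Thus $K\approx\tilde K+dd^\top$, where $\tilde K=\alpha I+\beta W$.

The rank-one term changes $(\tilde K+tI)^{-1}$ by at most $1/t$ in Frobenius norm. The resolvent identity and Property 1 now give, for every $f\in C[0,\infty]$,
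$$f(K)\approx f(\tilde K),\qquad f(G)\approx f(\tilde G),\qquad\text{where }\tilde G=\alpha I+\beta X^\top X/c.\tag{4}$$
The statement for $G$ follows by transposition.

*Step 2: the predictions.* Choose $T$ such that the limiting spectra of $\tilde K$ and $\tilde G$ lie in $[0,T]$, and let $\chi(\sigma)=\min(1,(\sigma-T)_+)$. Then $\chi(\tilde K)$, $\chi(K)$, $\chi(\tilde G)$ and $\chi(G)$ are all $\approx0$.

Fix $\epsilon>0$. By Stone–Weierstrass on $[0,T+1]^2$, there is a finite sum $h_\epsilon$ of products $f(\sigma)g(s)$, with $f,g\in C[0,\infty]$, such that everywhere
$$|h-h_\epsilon|\le\epsilon+C_\epsilon\big(\chi(\sigma)+\chi(s)\big).\tag{5}$$
Eqs. (3) and (4) give $f(K)Xg(G)\approx f(\tilde K)Xg(\tilde G)$ for each product. By Eq. (5),
$$\|(h-h_\epsilon)(K,G)X\|_F\le\epsilon\|X\|_F+C_\epsilon\|\chi(K)X\|_F+C_\epsilon\|X\chi(G)\|_F,$$
and the same holds for $\tilde K,\tilde G$. Letting $\epsilon\to0$ and using the singular value decomposition of $X$, we obtain
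$$h(K,G)X\approx h(\tilde K,\tilde G)X=\tilde h(W,W/c)X=:Z.$$

For the mean of $Y$, note that $\mathbb E\|K-e^{-\nu}\mathbb J\|_F^2=o(m^2)$. Hence $\mathbf 1-e^\nu K\mathbf 1/m$ has mean squared norm $o(m)$, and therefore so does $(K+I)^{-1}\mathbf 1$. The same holds for $G$. Each filter satisfies $1-h\le C/(1+\sigma)+C/(1+s)$, so $\mathbb E\|h(K,G)\mathbb J-\mathbb J\|_F^2=o(mq)$. It follows that $(F-p\mathbb J)/\varsigma\approx Z$.

*Step 3: the diagonal.* For $h_\epsilon$, the diagonal entry at $(i,j)$ is a sum of terms $f(K)_{ii}g(G)_{jj}$. Property 2 and Eqs. (4) and (5) therefore give
$$|H_{ij}-\bar h|\le2\epsilon+a_i+b_j,$$
with bounded variables $a_i,b_j$ that tend to zero in mean square.

Since $0\le\tilde h\le1$, each row and column of $Z-X$ is no longer than that of $X$. Hence
$$\mathbb E\sum_{i,j}(H_{ij}-\bar h)^2(Z-X)_{ij}^2\le12\epsilon^2m+o(m).$$
The function $t\mapsto(Z_{ij}-tX_{ij})/(1-t)$ has derivative $(Z-X)_{ij}/(1-t)^2$. We may thus replace $H_{ij}$ by $\bar h$, which yields
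$$(S-p\mathbb J)/\varsigma\approx\psi(W)X.\tag{6}$$

*Step 4: single entries.* Suppose first that $\psi$ lies in the space $\mathcal R$ of Property 1. With $W_j=W-X_{.j}X_{.j}^\top$,
$$(W+tI)^{-1}X_{.j}=\frac{(W_j+tI)^{-1}X_{.j}}{1+X_{.j}^\top(W_j+tI)^{-1}X_{.j}}.$$
The denominator is at least one, and it converges to a constant by Property 2. So there is a $\varphi\in\mathcal R$ such that $\psi(W)X$ is $\approx$ the matrix with columns $\varphi(W_j)X_{.j}$.

The matrix $B=\varphi(W_j)$ is independent of column $j$. Put
$$N_{ij}=\sqrt q\sum_{k\ne i}B_{ik}X_{kj}.$$
By Property 2, $B_{ii}$ tends to a constant $\kappa_0$. The conditional variance of $N_{ij}$ is $(B^2)_{ii}-B_{ii}^2$, which tends to a constant $\tau_0^2$. Hence
$$\psi(W)X\approx\kappa_0X+q^{-1/2}N.$$
Taking the expected inner product with $X$ gives $\kappa_0=\int t\psi\,d\mu_c=\kappa$. Taking expected squared norms gives $\kappa_0^2+\tau_0^2=\int t\psi^2d\mu_c$, so $\tau_0=\tau$. In both limits, uniform integrability follows from $\mathbb E\|W\|_F^2=O(m)$. By Eq. (6),
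$$S_{ij}=p+\kappa(Y_{ij}-p)+\sqrt{p(1-p)}\,N_{ij}+R_{ij},\qquad \mathbb E\|R\|_F^2=o(mqp).\tag{7}$$

*Step 5: conclusion.* In the dense case, Property 2 gives $\sum_{k\ne i}B_{ik}^4\to0$. Lyapunov's theorem, applied conditionally on the other columns, shows that $N_{ij}$ is asymptotically $N(0,\tau^2)$. It is independent of $Y_{ij}$.

For two dyads in different columns, remove both columns from $W$. This changes $B$ by a matrix of bounded Frobenius norm. By exchangeability of the rows, it changes $N_{ij}$ by $O(1/m)$ in mean square. The two pairs are then conditionally independent, with the same deterministic limit law. Chebyshev's inequality gives convergence of the empirical distribution. The limiting scores have continuous laws, so the AUC converges too.

In the sparse case,
$$\mathbb EN_{ij}^4\le C+\frac Cp\,\mathbb E\sum_{k\ne i}B_{ik}^4=o(1/p).$$
Thus $\mathbb P(\sqrt p\,|N_{ij}|>\epsilon/3)=o(p)$, and (b) follows from Eq. (7) and Markov's inequality.

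In general, approximate $\psi$ uniformly within $\delta$ by an element of $\mathcal R$. This changes $\kappa$ and $\tau$ by at most $\delta$, and Eq. (7) holds with $\mathbb E\|R\|_F^2\le(\delta^2+o(1))mqp$. Letting $\delta\to0$ proves both parts. ∎

The mechanism is simple. A positive label at $(i,j)$ moves instance $i$ slightly closer to every other instance that is positive for task $j$. There are about $mp$ such instances, and all of them raise the score. The changes, each of order $1/(qp)$, add up to a constant.

Setting the held-out label to zero and retraining with the old kernels does not help. It gives the score $(1-H_{ij})S_{ij}$, which has the same limiting AUC by Step 3 and the bound on $H_{ij}$.

### 3.2 A bound for all hyperparameters

**Corollary 1 (Square matrices).** *Let $c=1$. For independent-task and two-step KRR with any hyperparameters, the limiting AUC in the dense case is at least*
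$$\Phi\left(\sqrt{\frac{8}{17\,p(1-p)}}\right)\ge\Phi\big(\sqrt{32/17}\big)>0.914.$$

*Proof.* We show that $\tau\le(\sqrt{17}/4)\kappa$. Each factor of $\tilde h$ is a convex combination of $1$ and a function $f_t(x)=x/(x+t)$. The quantity $(1-\bar h)\kappa$ is linear in $\tilde h$, the quantity $(1-\bar h)\tau$ is a seminorm of $\tilde h$, and both vanish on constants. It therefore suffices to treat $\tilde h=f_t(x)f_{t'}(x')$ with $t>t'>0$. The cases $t'=t$ and $t'=0$ follow by continuity.

Write $t=a^2/\bar a$ and $t'=b^2/\bar b$, where $0<b<a<1$, $\bar a=1-a$ and $\bar b=1-b$. Let $\ell=1-\bar a\bar b$. The variable $\xi-2$ is semicircular on $[-2,2]$. The generating function of its orthonormal Chebyshev polynomials $U_k$ gives
$$\frac1{\xi+t}=\bar a\sum_{k\ge0}(-\bar a)^kU_k,\qquad f_t(\xi)=1-a^2\sum_{k\ge0}(-\bar a)^kU_k.$$
In particular, $\int f_t\,d\mu_1=\mathbb E(\xi+t)^{-1}=\bar a$. Therefore
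$$(1-\bar h)\kappa=(1-a^2)(1-b^2)+\frac{a^2b^2\bar a\bar b}{\ell}-\bar a\bar b=\frac{\bar a\bar b}{\ell}(a+b)^2.$$
Next, $f_tf_{t'}=(tf_t-t'f_{t'})/(t-t')$ and $t-t'=(a-b)\ell/(\bar a\bar b)$. This gives $(1-\bar h)^2\tau^2=(\bar a\bar b/\ell)^2V$, where
$$\begin{aligned}V&=\frac1{(a-b)^2}\left(\frac{a^8}{1-\bar a^2}-\frac{2a^4b^4}{\ell}+\frac{b^8}{1-\bar b^2}\right)\\&=\frac{\big((a+b)(a^2+b^2)-b^4\bar a/\ell\big)^2}{1-\bar a^2}+\frac{b^8}{(1-\bar b^2)\ell^2}.\end{aligned}$$
We have $\ell\ge b$, $1-\bar a^2\ge a$, $1-\bar b^2\ge b$ and $a^2+b^2\le a(a+b)$. The first term is thus at most $(a+b)^4$, and the second is at most $b^5\le(a+b)^4/16$. ∎

At density $p=0.05$ the bound exceeds $0.999$. It is sharp for two-step KRR: as $\gamma\to0$, the filter $\tilde h$ becomes proportional to $xx'$, for which $\mathbb E\xi^2-1=4$ and $\operatorname{Var}\xi^2=17$.

### 3.3 Computing the honest scores

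Retraining for every positive dyad costs up to $n^{2+\omega}$. This can be improved substantially.

**Theorem 2 (Honest scores).** *All honest scores can be computed*

*(a) exactly, at cost $n^\omega$, for independent-task KRR;*

*(b) exactly, at cost $n^{\omega_4}$, for two-step KRR;*

*(c) within error $\epsilon\in(0,1)$, at cost $n^{\omega_4}\log^2(n/\epsilon)$, for Kronecker KRR.*

*Proof.* Only dyads with $Y_{ij}=1$ need new kernels. Put
$$P=(K+\lambda_uI)^{-1},\quad Q=(G+\lambda_vI)^{-1},\quad A=PYQ,\quad P_i=P-\frac{Pe_ie_i^\top P}{P_{ii}}.$$
The matrix $P_i$ is obtained by deleting row and column $i$ of $K+\lambda_uI$, inverting, and padding with zeros. Define
$$w=Ke_i\odot Ye_j,\qquad w'=Ge_j\odot Y^\top e_i.$$

The matrices $K'$ and $K$ differ only in row and column $i$. Off the diagonal, that column of $K'$ equals $\mathbf k=e^{\gamma_u}Ke_i-2\sinh(\gamma_u)w$. Set
$$\mathbf a=P_i\mathbf k,\qquad \rho=\mathbf k^\top P_i\mathbf k,\qquad \theta=\frac{\lambda_u}{1+\lambda_u-\rho}.$$
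Block inversion gives $K'(K'+\lambda_uI)^{-1}e_i=(1-\theta)e_i+\theta\mathbf a$. Since $K'$ is positive semidefinite, $\lambda_u\|\mathbf a\|^2\le\rho\le1$. Define $\mathbf b,\rho',\theta'$ in the same way for the tasks.

For independent-task KRR we obtain $S^\circ_{ij}=\mathbf a^\top Ye_j$. For two-step KRR,
$$S^\circ_{ij}=\frac{\theta(1-\theta')\,\mathbf a^\top Ye_j+(1-\theta)\theta'\,e_i^\top Y\mathbf b+\theta\theta'\,\mathbf a^\top Y\mathbf b}{1-(1-\theta)(1-\theta')}.\tag{8}$$

Now expand $P_i$, $\mathbf k$ and their task counterparts. Scalars containing a single $w$ are cheap, because for any cheap matrix $B$ of the right shape,
$$w^\top Be_i=[(K\odot B)^\top Y]_{ij},\qquad w^\top Be_j=[K(Y\odot B)]_{ij}.$$
The same holds for $w'$. Thus $\mathbf a^\top Ye_j$ and $e_i^\top Y\mathbf b$ are cheap, which proves (a). Up to cheap additive terms, $\rho$, $\rho'$ and $\mathbf a^\top Y\mathbf b$ equal
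$$4\sinh^2(\gamma_u)\,w^\top Pw,\qquad 4\sinh^2(\gamma_v)\,w'^\top Qw',\qquad 4\sinh(\gamma_u)\sinh(\gamma_v)\,w^\top Aw'.\tag{9}$$
Each of these tables is one rectangular matrix product. For example,
$$w^\top Aw'=\sum_{(k,l)}(K_{ik}A_{kl}Y_{il})\,(Y_{kj}G_{lj}).$$
This proves (b).

For (c), we use the identity
$$\frac{\sigma s}{\sigma s+\lambda}=\frac2\pi\int_{-\infty}^\infty\frac{\sigma e^t}{\sigma^2+e^{2t}}\cdot\frac{s^2}{s^2+\lambda^2e^{-2t}}\,dt.$$
The integrand is analytic for $|\operatorname{Im}t|\le\pi/4$ and decays in that strip. Its absolute integral along horizontal lines is bounded uniformly in $\sigma,s\ge0$. The trapezoidal rule with step $\Delta$ therefore has error $O(e^{-\pi^2/(2\Delta)})$ (Trefethen and Weideman, 2014, Theorem 5.1). For $\sigma,s\le n$, the integrand is $O(n^2e^{-|t|})$ on the real line. So $O(\log^2(n/\delta))$ nodes give uniform error $\delta$ on $[0,n]^2$.

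By partial fractions, each node contributes four two-step filters with imaginary parameters $\lambda_u=\pm\mathrm ie^t$ and $\lambda_v=\pm\mathrm i\lambda e^{-t}$. The block inversion identities remain valid for these parameters, and they give $F'_{ij}$ and $H'_{ij}$ separately. Both are linear in the filter, so their total errors are at most $n\delta$ and $\delta$. Take $\delta$ to be a small multiple of $\epsilon/n$. ∎

### 3.4 Honest scores detect 4-cliques

The sum $w^\top Aw'$ couples five of the six pairs among the indices $i,j,k,l$. The sixth pair is the held-out dyad. The next theorem shows that no algebraic rearrangement can avoid this clique pattern.

**Theorem 3 (Lower bound).** *Consider two-step KRR, or Kronecker KRR with $\lambda\ne1$. Deciding whether a graph on $r$ vertices contains a 4-clique reduces, at additional cost $r^\omega$, to computing the honest scores of four $N\times N$ label matrices within error $N^{-150}$. Here $N\le256r$, and the bandwidths are $O(N^{-1}\log N)$.*

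*Proof.* Add isolated vertices so that $r$ is a power of two, assume $r$ is large, and put $N=128r$. Let $B$ be the adjacency matrix. Take the $N\times N$ Sylvester–Hadamard matrix in zero-one form, whose distinct rows, and distinct columns, have Hamming distance $64r$. For $s,t\in\{0,1\}$, form $Y^{st}$ by overwriting its top-left $4r\times4r$ corner with
$$\begin{pmatrix}B&B&B&0\\B&B&sI&(1-s)I\\B&tI&0&0\\0&(1-t)I&0&0\end{pmatrix}.$$
Call the row blocks $R_1,\dots,R_4$ and the column blocks $C_1,\dots,C_4$.

All distances now lie in $[60r,68r]$, also after an entry of the corner is deleted. Choose the bandwidths by
$$e^{-\gamma_u}=e^{-\gamma_v}=\zeta:=1-\lceil\log r\rceil/r.$$
Then $\zeta^r=\Theta(1/r)$. All off-diagonal entries of $E=K-I$ and $D=G-I$ are $\Omega(r^{-68})$ and $O(r^{-60})$. The same holds for $E'=K'-I$ and $D'=G'-I$.

Fix $i\in R_1$ and $j\in C_1$ with $B_{ij}=1$, and expand $h$ to second order at $(1,1)$. The matrices $E',D'$ have zero diagonal and operator norm $O(r^{-59})$. Also, $Y'_{ij}=0$ and $\|Y'\|_F=O(r)$. Hence $F'_{ij}=O(r^{-58})$, $H'_{ij}=h(1,1)+O(r^{-118})$, and
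$$\begin{aligned}(1-h(1,1))S^\circ_{ij}=\big[&c_{10}E'Y'+c_{01}Y'D'+c_{20}E'^2Y'\\&+c_{02}Y'D'^2+c_{11}E'Y'D'\big]_{ij}+O(r^{-176}).\end{aligned}$$
The coefficient $c_{11}=\partial_\sigma\partial_sh(1,1)$ is positive for two-step KRR. It equals $\lambda(\lambda-1)/(1+\lambda)^3\ne0$ for Kronecker KRR.

With $V=\zeta^{-1}\mathbb J-(\zeta^{-1}-\zeta)Y$, we have $E'_{ik}=E_{ik}V_{kj}$ and $D'_{lj}=D_{lj}V_{il}$. The first four terms are cheap, by
$$[E'Y']_{ij}=\zeta[EY]_{ij},\qquad [E'^2Y']_{ij}=[E(V\odot EY)-(E\odot E)V]_{ij}$$
and their transposed versions. Expanding $V$ in the last term gives multiples of the cheap tables $EYD$, $E(Y\odot YD)$ and $(Y\odot EY)D$, together with $(\zeta^{-1}-\zeta)^2T_{ij}$, where
$$T_{ij}=\sum_{k,l}E_{ik}Y_{kj}Y_{kl}Y_{il}D_{lj}.$$
Since $\zeta^{-1}-\zeta\ge1/r$, the given scores determine $T_{ij}$ within $O(r^{-148})$ for each of the four matrices.

A summand of $T_{ij}$ depends on $s$ only if $k\in R_2$ or $l\in C_3\cup C_4$. It depends on $t$ only if $l\in C_2$ or $k\in R_3\cup R_4$. It vanishes on $(R_3\cup R_4)\times(C_3\cup C_4)$. So only the pairs $(k,l)\in R_2\times C_2$ survive in the mixed difference over $s$ and $t$.

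For those pairs, switching $s$ from zero to one lowers the distance between rows $i$ and $k$ by $2B_{ik}$. Switching $t$ lowers the distance between columns $j$ and $l$ by $2B_{lj}$. Therefore
$$T^{11}_{ij}-T^{10}_{ij}-T^{01}_{ij}+T^{00}_{ij}=(\zeta^{-2}-1)^2\sum_{k\in R_2,\;l\in C_2}E^{00}_{ik}D^{00}_{lj}\,B_{ik}B_{kj}B_{kl}B_{il}B_{lj}.$$
This is zero if the edge $\{i,j\}$ lies in no 4-clique, and $\Omega(r^{-138})$ otherwise. The accuracy $O(r^{-148})$ separates the two cases. All computations need only $O(\log r)$ bits of precision. ∎

A 4-clique can be detected at cost $r^{\omega_4}$ (Eisenbrand and Grandoni, 2004). The 4-clique hypothesis states that this exponent is optimal (see Dalirrooyfard et al., 2024). Under that hypothesis, the exponent in Theorem 2(b) is optimal, and so is the one in Theorem 2(c) for $\lambda\ne1$. To exclude an accurate shortcut at training cost, it is enough that 4-cliques cannot be detected at cost $r^\omega$.

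### 3.5 A randomized shortcut

Let $d\ge1$ be the largest row or column sum of $Y$, and put
$$L=d\max(\sinh\gamma_u,\sinh\gamma_v).$$
At the usual bandwidths, $L$ is bounded whenever $d$ is within a constant factor of both mean degrees.

**Theorem 4 (Randomized shortcut).** *For every binary label matrix, all honest scores of two-step KRR can be computed within error $\epsilon$, with probability at least $1-\delta$, at cost*
$$n^\omega\big(1+L^4\epsilon^{-2}\log(n/\delta)\big).$$

*Proof.* Only the three tables in Eq. (9) need to be estimated. Form a random set $\Lambda$ of tasks, including each independently with probability $(1-e^{-\gamma_u})/2$. Put
$$z_k=(-1)^{\sum_{l\in\Lambda}Y_{kl}}.$$
Then $\mathbb E\,zz^\top=K$. Hence $\hat w=z_i\,(z\odot Ye_j)$ is an unbiased estimate of $w$, with $\|\hat w\|^2\le d$. Construct $z'$ and $\hat w'$ independently in the same way for the tasks. Then
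$$\hat w^\top A\hat w'=z_iz'_j\,\big[Y^\top\operatorname{diag}(z)\,A\,\operatorname{diag}(z')\,Y^\top\big]_{ji}$$
is a cheap, unbiased estimate of $w^\top Aw'$. Two independent copies of $z$, or of $z'$, give such estimates of $w^\top Pw$ and $w'^\top Qw'$.

Since $\|Y\|_{\rm op}\le d$, the first estimate is bounded by $Cd^2$ and the other two by $Cd$. Average $R$ independent repetitions, and let $\eta=\sqrt{2\log(6mq/\delta)/R}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the following hold at every dyad:

- the error in $\mathbf a^\top Y\mathbf b$ is at most $C\eta L^2$;
- the errors in $\rho$ and $\rho'$ are at most $C\eta L^2/d$, also after clipping to $[0,1]$.

In Eq. (8), the three bilinear forms are bounded by $Cd$. Their coefficients are bounded Lipschitz functions of $(\rho,\rho')\in[0,1]^2$. The error in $S^\circ_{ij}$ is therefore at most $C\eta L^2$. Choose $R$ so that this is at most $\epsilon$. ∎

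The matrices in Theorem 3 have $L=O(\log n)$. The dependence on $1/\epsilon$ therefore cannot be made polylogarithmic, unless 4-cliques can be detected at cost $r^\omega$.

## 4 Related work

### 4.1 Cross-validation in pairwise learning

Van Laarhoven et al. (2011) introduced GIP kernels and evaluated them with the honest protocol, recomputing the kernels after each deletion. Stock et al. (2018) give the qualitative warning that motivates this paper. Stock et al. (2020) derive leave-one-out shortcuts for fixed kernels. None of these works claims that the shortcuts are valid for GIP kernels. To our knowledge, neither the size of the resulting bias nor the complexity of the honest protocol has been determined before.

For linear profile features, Steck (2019) removes a task from its own inputs in closed form. Theorem 2(a) is in a similar spirit, but it removes a single label from a nonlinear kernel.

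### 4.2 Leakage and random matrices

Cross-validation is known to be biased by feature selection (Ambroise and McLachlan, 2002), by unsupervised preprocessing (Moscovich and Rosset, 2022), and by shifts in the training mean (Austin et al., 2024). Zhu et al. (2024) study the effect of leaving target links in the input of graph neural networks.

Step 1 of Theorem 1 is a weak form of the kernel linearization of El Karoui (2010), adapted to sparse entries. The splitting in Step 4 parallels the results of Pizzo et al. (2012) on entries of functions of Wigner matrices. In our problem, the same random matrix supplies both kernels and all responses, and the sign of the bias needs the additional comparison in Property 3.

### 4.3 Complexity of kernel methods

Backurs et al. (2017) prove conditional lower bounds for training kernel methods to high accuracy. Theorem 3 shares their device of using Gram matrices close to the identity, but it separates validation from training. The estimates in Theorem 4 are random features in the sense of Rahimi and Recht (2007). The integral in Theorem 2(c) is a form of the classical resolvent integral for Sylvester equations (Rosenblum, 1956).

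## 5 Conclusions

With interaction profile kernels, the leave-one-out shortcut can report nearly perfect performance on labels that contain no signal, and the bias persists on arbitrarily large datasets. Exact honest scores are cheap for independent-task KRR. For two-step KRR they are as hard as 4-clique detection, although a randomized correction reaches any fixed accuracy at essentially the cost of training.

Theorem 1 assumes i.i.d. labels and growing degrees, so it does not give the size of the bias for networks with very uneven degrees. We also leave open whether Theorem 4 extends to Kronecker KRR.

## Appendix: Random matrix properties

We write $C[0,\infty]$ for the continuous functions on $[0,\infty)$ that have a finite limit at infinity.

**Property 1.** *The span $\mathcal R$ of the constants and the functions $x\mapsto(x+t)^{-1}$, $t>0$, is uniformly dense in $C[0,\infty]$.*

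*Proof.* By partial fractions and continuity in $t$, the closure of $\mathcal R$ is an algebra. It contains the constants and separates points, so Stone–Weierstrass applies. ∎

We use the following form of the Marchenko–Pastur theorem (Bai and Silverstein, 2010, Theorem 3.10). Suppose that $m/q\to c$ and that $X$ has independent centered entries of variance $1/q$, bounded by a constant that tends to zero. Then the empirical spectral distribution of $XX^\top$ converges to $\mu_c$ in probability. The matrix $X$ of Theorem 1 satisfies these conditions.

**Property 2.** *Let $X$ and $W$ be as in the proof of Theorem 1.*

*(a) If $v$ is a row or column of $X$, and $B$ is symmetric, independent of $v$ and of bounded operator norm, then $v^\top Bv-q^{-1}\operatorname{tr}B\to0$ in mean square.*

*(b) For $f\in C[0,\infty]$, we have $f(W)_{11}\to\int f\,d\mu_c$ in probability.*

*(c) For $f\in\mathcal R$, we have $\mathbb E\sum_{k\ne1}f(W)_{1k}^4\to0$.*

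*Parts (b) and (c) also hold after deleting one or two columns of $X$, and for $X^\top X/c$ with $\mu_{1/c}$.*

*Proof.* The conditional variance in (a) is at most $C\|B\|_F^2\,\mathbb EX_{11}^4=O(1/(qp))$.

By linearity and Property 1, it suffices to prove (b) and (c) for $R=(W+tI)^{-1}$. Let $v^\top$ be the first row of $X$, and let $X_1$ consist of the other rows. Block inversion gives
$$R_{11}=\frac1{t+t\,v^\top(X_1^\top X_1+tI)^{-1}v},\qquad R_{1k}=-R_{11}\,v^\top X_1^\top(X_1X_1^\top+tI)^{-1}e_k.$$
By (a) and the Marchenko–Pastur theorem, $R_{11}$ converges to a constant. By exchangeability, this constant is the limit of $m^{-1}\operatorname{tr}R$, which proves (b).

In the second formula, $R_{11}\le1/t$, and $v$ is multiplied by an independent vector of bounded norm. Hence $\mathbb ER_{1k}^4\le C(q^{-2}+\mathbb EX_{11}^4)=o(1/m)$, which proves (c). The same argument covers the variants. ∎

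**Property 3.** *The variable $\xi$ stochastically dominates $\max(x,cx')$, and their laws differ.*

*Proof.* The matrices $XX^\top$ and $X^\top X$ share their nonzero eigenvalues, so $\xi/c$ has law $t\,d\mu_{1/c}(t)$. The claim is therefore symmetric under $c\leftrightarrow1/c$, and we may assume $c\le1$. Then $cx'$ has law $(1-c)\delta_0+c\mu_c$.

Let $\Psi$ be the distribution function of $\mu_c$. The maximum has distribution function $\Psi\,(1-c+c\Psi)$. Its density relative to $\mu_c$, minus that of $\xi$, is
$$\Delta(t)=1-c+2c\Psi(t)-t.$$
This is nonnegative for $t\le1-c$.

With $t_\pm=(1\pm\sqrt c)^2$, the density of $\mu_c$ is $\sqrt{(t_+-t)(t-t_-)}/(2\pi ct)$. It decreases for $t\ge(1-c)^2/(1+c)$, and hence on $[1-c,t_+]$. So $\Delta$ is concave on that interval, and $\Delta(t_+)=-2\sqrt c<0$.

Thus $\Delta$ changes sign once, from positive to negative. Since $\int\Delta\,d\mu_c=0$, the integral $\int_0^t\Delta\,d\mu_c$ is nonnegative for all $t$ and not identically zero. This integral is the difference of the two distribution functions, which proves the property. ∎
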